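\documentclass[11pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{An elementary proof of the generalized Stam inequalities and of their equality case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized Stam inequalities say that, at fixed $q$-entropy, the $(\beta,q)$-Fisher information is smallest exactly for the translates of a generalized $q$-Gaussian. We give a short, self-contained proof for continuous densities on $\R^n$ that are continuously differentiable where they are positive. It covers all conjugate exponents $\alpha,\beta>1$ and all $q>\max\{(n-1)/n,\,n/(n+\alpha)\}$, with one computation for $q<1$, $q=1$ and $q>1$. The known mass transport estimate is applied to the explicit triangular map built from conditional distribution functions. The integration by parts then takes place on lines, and the equality case follows by reordering the coordinates. No optimal transport theory, symmetrization or smoothing is needed. The generalized Cramér-Rao inequalities follow for the same densities when their moment of order $\alpha$ is finite, and the proof of the Stam inequalities extends to arbitrary norms.
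\end{abstract}

\begin{keyword}
Generalized Fisher information \sep Stam inequality \sep Generalized $q$-Gaussians \sep Knothe-Rosenblatt map
\end{keyword}

\maketitle

\section{Introduction and preliminary definitions}

Stam's inequality \cite{Stam} singles out the Gaussian as the density of least Fisher information for a given entropy. Its counterpart in nonextensive thermostatistics is the central result of Bercher's paper \cite[Proposition 1]{Bercher}. It characterizes the generalized $q$-Gaussians, implies the corresponding Cramér-Rao inequalities, and bounds the growth of the entropy power along a nonlinear diffusion. In \cite{Bercher} it is deduced from a sharp Gagliardo-Nirenberg inequality, where all the difficulty lies. Our purpose is to prove it directly, equality case included.

Throughout, the parameters satisfy
\begin{equation}
n\geq1,\qquad \alpha>1,\qquad \frac1\alpha+\frac1\beta=1,\qquad
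q>\max\Big\{\frac{n-1}{n},\,\frac{n}{n+\alpha}\Big\},
\label{eq:range}
\end{equation}
and we put $\lambda=n(q-1)+1>0$. Given a probability density $f$ on $\R^n$, we write $\Omega=\{f>0\}$, we let $X$ be a random vector with density $f$, and $E[u]=\int_\Omega uf\dd x$.

\subsection*{Entropies}

The $q$-logarithm is $\ln_q t=\int_1^t s^{-q}\dd s$. For fixed $t\neq1$ it is a strictly decreasing function of $q$. On $\Omega$ we set
\begin{equation}
v=\ln_q(1/f),\qquad\text{so that}\qquad \nabla f^q=-qf\,\nabla v.
\label{eq:v}
\end{equation}
The information generating function and the Tsallis entropy are $M_q[f]=E[f^{q-1}]$ and $S_q[f]=E[v]$. For $q\ne1$ we have $M_q=1+(1-q)S_q$. The entropy power is the increasing function of $S_q$ given by
\[
N_q[f]=M_q[f]^{\frac{2}{n(1-q)}}\quad(q\neq1),\qquad N_1[f]=\exp\Big(\frac2n S_1[f]\Big).
\]
The moment of order $\alpha$ is $m_\alpha[f]=E[|x|^\alpha]$, where $|x|$ is the Euclidean norm.

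\subsection*{The $q$-Gaussian family}

\begin{defn}
For $\gamma>0$, the generalized $q$-Gaussian is the probability density
\[
G_\gamma(x)=\frac{1}{Z(\gamma)}\big(1-(q-1)\gamma|x|^\alpha\big)_+^{\frac1{q-1}},
\]
read as $Z(\gamma)^{-1}\exp(-\gamma|x|^\alpha)$ when $q=1$. We write $G=G_1$.
\end{defn}

Let $g=G_\gamma$. The set $B=\{g>0\}$ is an open ball or the whole space, and on $B$
\begin{equation}
\ln_q(1/g)=w,\qquad\text{where}\quad w(x)=A+c|x|^\alpha,
\label{eq:w}
\end{equation}
with $A=\ln_qZ(\gamma)$ and $c=\gamma Z(\gamma)^{1-q}>0$. The information measures of $g$ are finite and scale as powers of $\gamma$; this is checked in the Appendix.

\subsection*{The two forms of Fisher information}

\begin{defn}
A density $f$ is \emph{regular} if it is continuous on $\R^n$ and continuously differentiable on $\Omega$. Its generalized Fisher informations are
\begin{align*}
\phi_{\beta,q}[f]&=\int_\Omega f^{\beta(q-1)+1}\Big(\frac{|\nabla f|}{f}\Big)^\beta\dd x=E\big[|\nabla v|^\beta\big],\\
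I_{\beta,q}[f]&=\Big(\frac{q}{M_q[f]}\Big)^\beta\phi_{\beta,q}[f].
\end{align*}
\end{defn}

The continuously differentiable densities considered in \cite{Bercher} are regular. So is every $G_\gamma$, although for $q\geq2$ it is not differentiable on $\partial B$. Since $M_q=N_q^{n(1-q)/2}$,
\begin{equation}
I_{\beta,q}[f]^{\frac1\beta}N_q[f]^{\frac12}=q\,\phi_{\beta,q}[f]^{\frac1\beta}N_q[f]^{\frac\lambda2}.
\label{eq:link}
\end{equation}
When $M_q[f]=\infty$, we define the left side by the right side. When $\phi_{\beta,q}[f]=\infty$, both sides are read as $+\infty$ and there is nothing to prove.

\subsection*{Earlier proofs, structure and contributions}

The generalized Stam inequality is due to Lutwak, Yang and Zhang \cite{LYZ} for $n=1$, and to \cite{LLYZ,Bercher12} in higher dimensions. It is a form of the sharp Gagliardo-Nirenberg and logarithmic Sobolev inequalities studied by Del Pino and Dolbeault \cite{DD1,DD2}. The shortest proof known to us is the mass transport argument of Cordero-Erausquin, Nazaret and Villani \cite{CNV}, especially as presented in \cite[Section 2.2]{BCFGG}. Its computation is brief, but it relies on Brenier's theorem, on Alexandrov's second derivatives of convex functions, on McCann's almost everywhere Monge-Ampère equation \cite{McCann}, and on an integration by parts proved by approximation \cite[Lemma 7]{CNV}. Another route differentiates an inequality of Brunn-Minkowski type \cite{BL,BCFGG}; this limit does not by itself identify the extremals.

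With Brenier's map, the equality case requires further work, because the distributional Hessian of the potential may have a singular part. Balogh, Don and Kristály carry this out in weighted Sobolev spaces, for $q=1$ in \cite{BDK1} and for a range of $q<1$ in \cite{BDK2}, where the regularity of the map is described as the obstacle for $q>1$. For recent work on stability in the latter range, see \cite{Stab}.

We keep the chain of estimates of \cite{CNV}: arithmetic-geometric mean inequality, integration by parts, Hölder's inequality. We apply it to the triangular map of Rosenblatt and Knothe \cite{Rosenblatt,Knothe}, which Gromov used for the isoperimetric inequality \cite{Gromov} and Rioul for the entropy power inequality \cite{Rioul}. The idea of varying the axes of this map to study equality also comes from the isoperimetric problem; see \cite{BM} and the introduction of \cite{FMP}.

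What we add is that this gives a complete proof with none of the tools listed above. First, only the diagonal derivatives of the map are used. They have no singular part, and monotonicity alone removes the boundary terms, so that $f$ never has to be approximated. Second, at equality Hölder's inequality expresses the map in terms of $f$. The map is then the same for every order of the coordinates, and this forces it to be a translation.

Section \ref{sec:stam} contains the proof. Section \ref{sec:more}, which is not needed for it, treats the Cramér-Rao inequalities, the link with diffusion, and other norms.

\section{Characterization of the generalized $q$-Gaussians at fixed entropy}
\label{sec:stam}

\subsection{The $q$-Gaussians have the least Fisher information for their entropy}

\begin{prop}[Generalized Stam inequalities]
\label{prop:stam}
Assume \eqref{eq:range}, and let $f$ be a regular density on $\R^n$ with $\phi_{\beta,q}[f]<\infty$. Then $N_q[f]$ is well defined in $(0,\infty]$, and
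\begin{align}
\text{(a)}\qquad&\phi_{\beta,q}[f]^{\frac1\beta}N_q[f]^{\frac\lambda2}\geq\phi_{\beta,q}[G]^{\frac1\beta}N_q[G]^{\frac\lambda2},\label{eq:a}\\
\text{(b)}\qquad&I_{\beta,q}[f]^{\frac1\beta}N_q[f]^{\frac12}\geq I_{\beta,q}[G]^{\frac1\beta}N_q[G]^{\frac12}.\label{eq:b}
\end{align}
In each of them, equality holds if and only if $f(x)=G_\gamma(x-x_0)$ for some $\gamma>0$ and $x_0\in\R^n$.
\end{prop}

The translation $x_0$ is implicit in \cite{Bercher}; it must be allowed since the left sides are translation invariant. The proof uses two lemmas, both of which come down to calculus in one variable. The first is the classical construction of \cite{Rosenblatt,Knothe}.

\begin{lem}[Triangular map]
\label{lem:map}
Let $f$ be a continuous density and $g=G_\gamma$. There is a measurable map $T=(T_1,\dots,T_n)$, defined almost everywhere on $\Omega$ with values in $B$, such that $T_i$ depends only on $x_1,\dots,x_i$ and
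\begin{enumerate}
\item[(i)] $T(X)$ has density $g$;
\item[(ii)] for each $i$ and almost every line $L$ parallel to the $i$-th axis, $T_i$ is nondecreasing and locally absolutely continuous on $L\cap\Omega$;
\item[(iii)] $\prod_{i=1}^n\partial_iT_i=f/g(T)$ almost everywhere on $\Omega$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $x_{<i}=(x_1,\dots,x_{i-1})$. Factor $f(x)=\prod_i f_i(x_i\mid x_{<i})$ into conditional densities, $f_i$ being the quotient of the marginals of $f$ on the first $i$ and the first $i-1$ coordinates. Do the same for $g$. Define $T_1,\dots,T_n$ in turn by
\begin{equation}
\int_{-\infty}^{T_i(x)}g_i\big(s\mid T_{<i}(x)\big)\dd s=\int_{-\infty}^{x_i}f_i(s\mid x_{<i})\dd s.
\label{eq:T}
\end{equation}
This is done at each $x\in\Omega$ where the marginals of $f$ of order less than $i$ are finite, a condition on $x_{<i}$ that holds almost everywhere. Since $\Omega$ is open, all the marginals are positive near $x$, and the right side lies in $(0,1)$.

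The marginals of $g$ are continuous, by dominated convergence, and positive exactly on the projections of the open convex set $B$. Hence, if $T_{<i}(x)$ lies in the projection of $B$, the left side of \eqref{eq:T}, as a function of its upper limit, is a $C^1$ diffeomorphism from the interval where $g_i>0$ onto $(0,1)$. So $T_i$ is uniquely defined and measurable, and $(T_1,\dots,T_i)$ lies in the next projection of $B$.

As a function of $x_i$, $T_i$ is an increasing $C^1$ function of an indefinite integral. This gives (ii) and
\begin{equation}
\partial_iT_i=\frac{f_i(x_i\mid x_{<i})}{g_i(T_i\mid T_{<i})}\quad\text{almost everywhere.}
\label{eq:dT}
\end{equation}
The product over $i$ is (iii). Finally, given $X_{<i}$, the right side of \eqref{eq:T} at $x=X$ is uniform on $(0,1)$. Thus $T_i(X)$ has conditional density $g_i(\,\cdot\mid T_{<i}(X))$, and (i) follows by induction on $i$.
\end{proof}

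We write $\dv T=\sum_i\partial_iT_i$. The other partial derivatives of $T$ need not exist and are never used.

\begin{lem}[Integration by parts]
\label{lem:ibp}
Let $f$ be regular, and let $T$ be a measurable vector field on $\Omega$ with property (ii) and $E\big[|\nabla v|\,|T|\big]<\infty$. Then
\[
E\big[f^{q-1}\dv T\big]=q\,E[\nabla v\cdot T].
\]
\end{lem}

\begin{proof}
By \eqref{eq:v} and Fubini's theorem, $f$ and $T_i\,\partial_if^q$ are integrable on $L\cap\Omega$ for almost every line $L$ parallel to the $i$-th axis. Let $(a,b)$ be a component of $L\cap\Omega$, and let $h$ and $\tau$ be the restrictions of $f^q$ and $T_i$ to it. There are points $t_k\to b$ with $h(t_k)\to0$, by continuity of $f$ if $b$ is finite and by integrability of $f$ otherwise.

We claim that $h(t_k)\tau(t_k)\to0$. If $\tau\leq0$, then $\tau$ is bounded near $b$ and this is clear. Otherwise $\tau$ is positive near $b$, and there, since it is nondecreasing,
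\[
0\leq h(t)\tau(t)\leq\tau(t)\int_t^b|h'|\leq\int_t^b|h'\tau|\longrightarrow0\qquad(t\to b).
\]
The endpoint $a$ is symmetric. As $h\tau'\geq0$ and $h'\tau$ is integrable, integration by parts on compact subintervals gives in the limit $\int_a^bh\tau'=-\int_a^bh'\tau$. Sum over the components, integrate over the lines, and sum over $i$.
\end{proof}

\begin{proof}[Proof of the inequalities in Proposition \ref{prop:stam}]
By \eqref{eq:link} it suffices to treat (a). Let $g=G_\gamma$, take $T$ from Lemma \ref{lem:map}, and put $J=f/g(T)$. By (iii), the arithmetic-geometric mean inequality and $q>1-1/n$,
\[
\dv T-n\;\geq\;n\big(J^{1/n}-1\big)=\ln_{1-1/n}J\;\geq\;\ln_qJ.
\]
The first step is an equality only if the $\partial_iT_i$ are all equal, and the second only if $J=1$. Now $f^{q-1}\ln_qJ=w(T)-v$ by \eqref{eq:v} and \eqref{eq:w}. Therefore, almost everywhere on $\Omega$,
\begin{equation}
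nf^{q-1}+w(T)-v\;\leq\;f^{q-1}\dv T,
\label{eq:point}
\end{equation}
with equality only where $\partial_iT_i=1$ for all $i$. On the other hand, $E[|T|^\alpha]=m_\alpha[g]$ by (i), so Hölder's inequality and Lemma \ref{lem:ibp} give
\begin{equation}
0<E\big[f^{q-1}\dv T\big]=q\,E[\nabla v\cdot T]\;\leq\;q\,\phi_{\beta,q}[f]^{\frac1\beta}m_\alpha[g]^{\frac1\alpha}<\infty.
\label{eq:holder}
\end{equation}

In particular $\phi_{\beta,q}[f]>0$, and \eqref{eq:point} bounds $v$ from below by a function with finite expectation. So $S_q[f]$ is defined in $(-\infty,\infty]$ and $N_q[f]$ in $(0,\infty]$. If $N_q[f]=\infty$, then (a) holds strictly.

Otherwise, choose $\gamma$ so that $N_q[g]=N_q[f]$. Then $M_q[g]=M_q[f]$ and $E[w(T)]=S_q[g]=E[v]$. The expectation of \eqref{eq:point}, followed by \eqref{eq:holder}, reads
\begin{equation}
nM_q[g]\leq q\,\phi_{\beta,q}[f]^{\frac1\beta}m_\alpha[g]^{\frac1\alpha}.
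\label{eq:main}
\end{equation}
By \eqref{eq:w}, $\phi_{\beta,q}[g]=(c\alpha)^\beta m_\alpha[g]$. So Lemma \ref{lem:ibp}, applied to the density $g$ and the field $x$, gives
\begin{equation}
nM_q[g]=qc\alpha\,m_\alpha[g]=q\,\phi_{\beta,q}[g]^{\frac1\beta}m_\alpha[g]^{\frac1\alpha}.
\label{eq:g}
\end{equation}
Hence $\phi_{\beta,q}[f]\geq\phi_{\beta,q}[g]$. This is (a), because $N_q[f]=N_q[g]$ and the product in (a) takes the same value at $g$ and at $G$.
\end{proof}

\subsection{Reordering the coordinates settles the equality case}

\begin{proof}[End of the proof of Proposition \ref{prop:stam}]
The translates of the $G_\gamma$ give equality, by translation and scale invariance. Conversely, suppose that $f$ gives equality, and choose $g$ as above. Then \eqref{eq:main} is an equality. So are \eqref{eq:point}, almost everywhere, and Hölder's inequality in \eqref{eq:holder}. This means that, almost everywhere on $\Omega$,
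\[
\partial_iT_i=1\ \text{ for all }i,\qquad f=g(T),\qquad T=V:=\kappa\,|\nabla v|^{\beta-2}\nabla v,
\]
where $\kappa=(m_\alpha[g]/\phi_{\beta,q}[f])^{1/\alpha}$, and $V=0$ where $\nabla v=0$. The field $V$ is continuous on $\Omega$, and \emph{it does not depend on the order of the coordinates} used to build $T$.

The component $T_1$ is a locally absolutely continuous function of $x_1$ alone, with derivative $1$. Hence $V_1(x)-x_1$ is constant on each open box contained in $\Omega$. Any coordinate may be placed first, so $V(x)-x$ is locally constant on $\Omega$.

Let $U$ be a connected component of $\Omega$. There is $x_0$ such that $V(x)=x-x_0$ on $U$, and by continuity $f(x)=g(x-x_0)$ on $\overline U$. Since $f$ is positive on $U$ and vanishes on $\partial U$, the connected set $x_0+B$ contains $U$ and does not meet $\partial U$. Thus $U=x_0+B$. It follows that $U$ carries the whole mass of $f$, and $f=g(\,\cdot-x_0)$ on $\R^n$.
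\end{proof}

\section{Consequences and complements}
\label{sec:more}

\subsection{The $q$-Gaussians have the least Fisher information for their moment}

The characterization at fixed moment \cite[Proposition 3]{Bercher} follows from Proposition \ref{prop:stam} and the maximum entropy property of $G_\gamma$, as in \cite{LYZ,LLYZ,Bercher12}. We include the standard argument. A density given on a subdomain is covered when its extension by zero is regular. Some condition at the boundary is necessary, as a uniform density shows.

\begin{prop}[Generalized Cramér-Rao inequalities]
Assume \eqref{eq:range}, and let $f$ be regular with $m_\alpha[f]$ and $\phi_{\beta,q}[f]$ finite. Then
\begin{align*}
m_\alpha[f]^{\frac1\alpha}\phi_{\beta,q}[f]^{\frac1{\beta\lambda}}&\geq m_\alpha[G]^{\frac1\alpha}\phi_{\beta,q}[G]^{\frac1{\beta\lambda}},\\
m_\alpha[f]^{\frac1\alpha}I_{\beta,q}[f]^{\frac1\beta}&\geq m_\alpha[G]^{\frac1\alpha}I_{\beta,q}[G]^{\frac1\beta}=n.
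\end{align*}
In each of them, equality holds if and only if $f=G_\gamma$ for some $\gamma>0$.
\end{prop}

\begin{proof}
Choose $g=G_\gamma$ with $m_\alpha[g]=m_\alpha[f]$. The function $F(t)=t\ln_q(1/t)$, with $F(0)=0$, is strictly concave, and $F'(t)=q\ln_q(1/t)-1$. Thus $F'(g)=qw-1$ on $B$. At a point outside $B$ we have $q>1$, $g=0$ and $F'(0)=1/(q-1)\leq qw-1$. Hence, on all of $\R^n$,
\[
F(f)\leq F(g)+(qw-1)(f-g),
\]
strictly where $f\neq g$. The last term has integral zero, so $N_q[f]<N_q[g]$ unless $f=g$. Proposition \ref{prop:stam} then gives $\phi_{\beta,q}[f]>\phi_{\beta,q}[g]$ and $I_{\beta,q}[f]>I_{\beta,q}[g]$ unless $f=g$. Both products in the statement take the same value at $g$ and at $G$, and the value $n$ is \eqref{eq:g}.
\end{proof}

\subsection{Growth of the entropy power along a nonlinear diffusion}

Let $f(\cdot,t)$ be regular densities solving $\partial_tf=\dv(|\nabla f^m|^{\beta-2}\nabla f^m)$, where $m>0$ and $q=m+1-\alpha/\beta$ satisfies \eqref{eq:range}. As in \cite[Proposition 5]{Bercher}, assume that the information measures are finite, and that one may differentiate under the integral sign and integrate by parts with no boundary term. In terms of $v$, the computation made there becomes the following.

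We have $\nabla f^m=-mf^{\alpha-1}\nabla v$ and $(\alpha-1)(\beta-1)=1$, so the equation reads $\partial_tf=-m^{\beta-1}\dv(f|\nabla v|^{\beta-2}\nabla v)$. This gives the extended de Bruijn identity
\[
\frac{\mathrm{d}}{\mathrm{d}t}S_q[f]=\int(qv-1)\,\partial_tf\dd x=q\,m^{\beta-1}\phi_{\beta,q}[f].
\]
Put $\delta=(\beta-1)\lambda+1$. Since $\mathrm{d}N_q/\mathrm{d}S_q=2N_q/(nM_q)$,
\[
\frac{\mathrm{d}}{\mathrm{d}t}N_q[f]^{\frac\delta2}=\frac{q\delta}{n}\,m^{\beta-1}\Big(\phi_{\beta,q}[f]^{\frac1\beta}N_q[f]^{\frac\lambda2}\Big)^\beta.
\]
By Proposition \ref{prop:stam}, the right side is at least its value at $G$, with equality exactly when $f(\cdot,t)$ is a translate of some $G_\gamma$.

\subsection{Arbitrary norms}

The conclusion of \cite{Bercher} mentions general norms. Use any norm $\|\cdot\|$ in $G_\gamma$ and $m_\alpha$, and its dual norm $\|\cdot\|_*$ in $\phi_{\beta,q}$. Then Proposition \ref{prop:stam} holds for every continuous density that is locally Lipschitz on $\Omega$, a class which contains $G_\gamma$.

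Indeed, the two lemmas and the proof of the inequalities are unchanged, since $\nabla v\cdot T\leq\|\nabla v\|_*\|T\|$ and, almost everywhere, $\nabla w\cdot x=c\alpha\|x\|^\alpha$ and $\|\nabla w\|_*=c\alpha\|x\|^{\alpha-1}$. Equality in Hölder's inequality may no longer determine $T$. However, equality in (a) still gives $\partial_iT_i=1$ almost everywhere, in every orthonormal system of coordinates, and this is enough.

Take first $i=n$. On almost every line $L$ parallel to the last axis, and on any component $K$ of $L\cap\Omega$, we have $T_n=x_n+b$ for a constant $b$. By \eqref{eq:dT} and continuity, $f_n(x_n\mid x_{<n})=g_n(x_n+b\mid T_{<n})$ on $\overline K$. As $f_n$ vanishes at the finite endpoints of $K$, the interval $K+b$ is the whole interval where $g_n>0$. So $K$ has conditional mass one, and $L\cap\Omega=K$. The direction of $L$ being arbitrary, $\Omega$ is connected: two distinct components would both be met by a family of parallel lines of positive measure.

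Take now $i=1$. The projection of $\Omega$ on the first axis is an interval, so $T_1-x_1$ is constant. Let $Y$ have density $g$. By (i), for every unit vector $e$, the law of $e\cdot X$ is a translate of that of $e\cdot Y$. Since $Y$ has mean zero, $X$ has a mean $x_0$, and $e\cdot(X-x_0)$ has the law of $e\cdot Y$ for every $e$. Thus $X-x_0$ and $Y$ have the same characteristic function, and $f=g(\,\cdot-x_0)$.

\section{Conclusion}

For regular densities and in the whole range \eqref{eq:range}, the generalized Stam inequalities reduce to the pointwise bound \eqref{eq:point} and to Hölder's inequality, once $f$ is compared with the $q$-Gaussian of the same entropy. The two restrictions on $q$ have separate roles: $q>(n-1)/n$ compares two $q$-logarithms, and $q>n/(n+\alpha)$ makes the moment of $G$ finite. Since $f$ is never approximated, the extremal densities can be read from the same two inequalities. Our treatment of equality uses the continuity of $f$, which is part of the statement in \cite{Bercher}; we have not addressed extremals in larger Sobolev classes.

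\section{Appendix - Finiteness and scaling for the $q$-Gaussians}

For $q\geq1$, $G_\gamma$ has moments of all orders. For $q<1$ it decays like $|x|^{-\alpha/(1-q)}$, so $m_\alpha[G_\gamma]$ is finite when $\alpha/(1-q)>n+\alpha$, that is, when $q>n/(n+\alpha)$. The same decay provides the domination used for the marginals in Lemma \ref{lem:map}. By \eqref{eq:w} and $(\alpha-1)\beta=\alpha$,
\[
S_q[G_\gamma]=A+c\,m_\alpha[G_\gamma],\qquad \phi_{\beta,q}[G_\gamma]=(c\alpha)^\beta m_\alpha[G_\gamma].
\]
These are finite, so $M_q[G_\gamma]$ and $N_q[G_\gamma]$ are finite and positive. Since $G_\gamma(x)=\gamma^{n/\alpha}G(\gamma^{1/\alpha}x)$, a change of variables gives
\begin{align*}
N_q[G_\gamma]&=\gamma^{-\frac2\alpha}N_q[G],& m_\alpha[G_\gamma]&=\gamma^{-1}m_\alpha[G],\\
\phi_{\beta,q}[G_\gamma]&=\gamma^{\frac{\beta\lambda}\alpha}\phi_{\beta,q}[G],& I_{\beta,q}[G_\gamma]&=\gamma^{\frac\beta\alpha}I_{\beta,q}[G].
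\end{align*}
Hence $N_q[G_\gamma]$ and $m_\alpha[G_\gamma]$ each take every positive value, and the Stam and Cramér-Rao products of $G_\gamma$ do not depend on $\gamma$.

\end{document}
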